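# List-Decodable Dueling Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization from noisy comparisons when the function may change in every round. Saha, Koren and Mansour (2021) showed that the average function cannot then be minimized. We show that a function which recurs can be minimized, even if it accounts for a small minority of the rounds.

Let $f$ be smooth and strongly convex with a Lipschitz Hessian. Suppose it occupies an unknown $w$-fraction of a sequence of functions fixed in advance, and the learner sees one noisy comparison per round. If the other functions are also smooth and strongly convex, we return at most $3/w$ points, one of which is within $\epsilon$ of the minimizer of $f$ with high probability. The number of rounds is polynomial in the dimension, $1/w$, $\log(1/\epsilon)$, and the regularity and noise parameters. If the other functions are arbitrary convex functions, the number of rounds and the length of the list remain polynomial, with $1/\epsilon$ in place of its logarithm. In particular, all minimizers of a finite mixture of such functions $f$ can be recovered from one anonymous comparison per user, with no separation assumption.

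## 1. Introduction

Preference data usually come from many people. Each answers a few questions, perhaps only one, and nothing records who shares whose taste. Saha, Koren and Mansour (2021) model this by letting a different convex function answer each duel. Their Theorem 1 shows that the average function cannot be minimized, because comparisons hide the scale of each function. Their algorithms therefore assume a single fixed function.

The minimizer of an individual function does not depend on its scale, so their obstruction leaves a question open. If one percent of the users share a preference, can we find their favourite point, whatever the other ninety-nine percent want? Repeating a duel only reveals the majority's answer. Descent methods face a second difficulty. Even with a short list of possible gradients at each point, they do not know which one to follow, and trying all of them creates exponentially many trajectories.

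**Problem Formulation (informal).** An adversary fixes convex functions $f_1,\dots,f_T$ on $\mathbb R^d$. At least $wT$ of them equal, or are very close to, an unknown target $f$. In round $t$ the learner picks two points and receives a noisy bit indicating which is better under $f_t$. It must output a short list containing an approximate minimizer of $f$.

**Our contributions.** Throughout, the target is strongly convex and smooth, has a Lipschitz Hessian, and has its minimizer in a known ball. The noise rate is known.

- If every $f_t$ has condition number at most $\kappa$, a list of size $3/w$ can be found in polynomially many rounds, with polylogarithmic dependence on $1/\epsilon$ (Thm. 5). The list size is optimal up to a constant factor.
- For a population of finitely many such targets, each of probability at least $2w$, this finds every minimizer (Cor. 6). The types may have equal weights and may coincide on parts of the space.
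- If the other functions are only convex, polynomially many rounds still give a list of polynomial size (Thm. 8). Both bounds are now polynomial in $1/\epsilon$, with exponents independent of $d$. If the other functions may be nonconvex, the task is impossible (Rem. 1).

The polynomials have large degree, and we do not optimize them.

**Related work.** For a single function, comparison algorithms are given by Jamieson et al. (2012) and Saha et al. (2021, 2022), and accelerated rates by Richtárik and Mahran (2026). Blum et al. (2023) allow an adversary to improve the feedback about a fixed function. Lu et al. (2026) treat adversarial sequences when the winning probability is a regular function of the loss gap, so that the feedback carries scale information.

Heterogeneous preferences over finitely many items are studied by Wu et al. (2015) and Aiyer and Shao (2026). Gandikota et al. (2020) recover mixtures of sparse linear classifiers from sign queries, which is a parametric relative of Cor. 6. Returning a list when most data are adversarial follows Balcan et al. (2008) and Charikar et al. (2017). The latter treat convex optimization, but their learner sees each sampled function in full. We know of no earlier polynomial guarantee for a minority's convex objective from one comparison per function.

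Three of our tools are borrowed. The decoder in Sec. 4 adapts the idea of Sudan, Trevisan and Vadhan (2001) of selecting a function by its value at one random point. Ar et al. (1998) and Arora and Khot (2003) study related reconstruction problems. Following minimizers through a family of subproblems is numerical continuation (Allgower and Georg, 1990). The counting argument in Appendix A is modelled on the mean-width bound of Manselli and Pucci (1991) for descent curves.

## 2. Preliminaries and Problem Statement

**Notation.** Norms are Euclidean or operator norms. We write $\mathrm{poly}(\cdot)$ for a polynomial with absolute degree and coefficients. Points are *$\ell$-separated* if their pairwise distances are at least $\ell$. If $a\in\mathbb R^m$ is a unit vector, $1\le m\le d$, and $u$ is a uniform unit vector, then

$$\Pr(|\langle a,u\rangle|\le t)\le t\sqrt d. \tag{1}$$

**Problem Setup.** Convex functions $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed before play. In round $t$ the learner chooses $(x_t,y_t)$ and observes $\mathbf 1(f_t(x_t)<f_t(y_t))$, flipped independently with probability $1/2-\nu$, where $\nu\in(0,1/2]$.

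Fix $\kappa,M\ge1$. We use three definitions.

- A function is *$\kappa$-conditioned* if it is $a$-strongly convex and $\kappa a$-smooth for some $a>0$.
- A function $f$ is *regular* if $I\preceq\nabla^2f\preceq\kappa I$, its Hessian is $M$-Lipschitz, and its minimizer satisfies $\|x^*\|\le1$.
- A convex differentiable $g$ is *$\eta$-close* to $f$ if $\|c\nabla g-\nabla f\|\le\eta$ everywhere, for some $c>0$. Scaling does not affect duels, so we take $c=1$ in proofs.

The constants $1$ in the definition of regularity are normalizations of the function and of the space. For an affine subspace $A$, let $z(A)$ be the minimizer of the target $f$ on $A$.

**Objective.** The learner knows $T,\kappa,M,\nu$ and $w,\epsilon,\delta\in(0,1)$. Whenever at least $wT$ of the functions are sufficiently close to a regular $f$, its list should contain a point within $\epsilon$ of $x^*$ with probability at least $1-\delta$. Such a point has $f(x)-f(x^*)\le\kappa\epsilon^2/2$.

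**Remark 1.** A list of size $\lfloor1/w\rfloor$ is necessary for small $\epsilon$ and $\delta$, since that many targets can share the rounds equally. Some restriction on the other functions is also necessary. Let $f(x)=\frac12\|x-x^*\|^2$ with $x^*$ uniform in the unit ball, and let $f_t=\pm f$ with independent fair signs. Almost surely, every duel between distinct points is then a fair coin.

## 3. Convexity Prevents Cancellation

The cancellation in Rem. 1 cannot occur among convex functions. Define the *bracket*

$$b_g(p,v)=\mathbf 1\big(g(p)<g(p+v)\big)-\mathbf 1\big(g(p-v)<g(p)\big).$$

**Lemma 1.** If $g$ is convex, then $b_g(p,v)\in\{0,1\}$ and $\sum_{k\in\mathbb Z}b_g(p+kv,v)\le1$. Moreover, $b_g(p,v)=1$ exactly when $g(p-v)\ge g(p)$ and $g(p)<g(p+v)$. In that case $t\mapsto g(p+tv)$ has a minimizer in $[-1,1]$.

*Proof.* The increments of $k\mapsto g(p+kv)$ are nondecreasing, and hence so are the indicators that they are positive. The brackets are the successive differences of these indicators. The last two claims follow from the definition and convexity. ∎

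Thus the other functions can add to the target's brackets but cannot subtract from them.

A *test* is a distribution over pairs $(p,v)$, and $g$ *passes* it with probability $\mathbb E\,b_g(p,v)$. We split time into batches. The *score* of a test in a batch is its passing probability averaged over $g\sim P$, where $P$ is the empirical distribution of that batch's functions.

**Lemma 2.** Fix at most $Q$ tests at the start of a batch of length $n\ge2Q^2(\gamma\nu)^{-2}\ln(2Q/\delta')$. All their scores can be estimated within $\gamma$, with probability at least $1-\delta'$.

*Proof.* Pad to $Q$ tests. In each round choose a test uniformly, draw $(p,v)$ from it, and play one of the two duels in the bracket, chosen by a fair coin. If the answer is $o$, then $(o-1/2+\nu)/(2\nu)$ is unbiased for the true indicator. Credit the chosen test with this number times $\pm2Q$, using the sign of that duel in the bracket, and credit the others with zero.

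For each test the credits are independent across rounds and bounded by $Q/\nu$. Their average has the score as its mean. Hoeffding's inequality and a union bound finish the proof. ∎

From now on $\gamma=w/100$. A batch is *good* if at least a fraction $w/4=25\gamma$ of its functions are $\eta$-close to $f$.

## 4. Estimating Local Models using the Comparison Oracle

Let $A$ be an affine subspace of dimension $m\ge1$ with fixed orthonormal axes, and let $0<r\le1$. A *candidate* is a pair $(\hat x,\hat H)$. Its *centre* $\hat x\in A$ has norm at most $3\kappa$, and $\hat H$ is an $m\times m$ matrix with $\|\hat H\|,\|\hat H^{-1}\|\le2\kappa$.

Let $H$ be the Hessian of $f|_A$ at $z(A)$. The candidate is *$\xi$-accurate at $(A,r)$* if

$$\|\hat x-z(A)\|\le\xi r\qquad\text{and}\qquad\|\hat H-H/\lambda\|\le\xi\ \text{ for some }\lambda\in[1,\kappa].$$

The next lemma turns a rough location of $z(A)$ into a short list containing a much better one.

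**Lemma 3 (Decoding).** For $0<\xi\le1/(2\kappa)$ there are $\xi'=1/\mathrm{poly}(d,\kappa,1/\gamma,1/\xi)$ and a randomized procedure $\mathrm{Decode}(A,r,c)$, where $c\in A$. The procedure specifies $\mathrm{poly}(d,\kappa,1/\gamma,1/\xi)$ tests for one batch and returns at most $1/\gamma$ candidates.

Suppose the batch is good and

$$\|z(A)\|\le2\kappa,\qquad\|c-z(A)\|\le3r,\qquad Mr\le\xi',\qquad\eta\le\xi'r.$$

Then, with probability at least $1/2$ over the choice of tests, any estimates within $\gamma$ of their scores yield a $\xi$-accurate candidate.

*Proof.* Use coordinates on $A$ with origin $c$ and unit length $R=3r$, and divide all functions by $R^2$. The minimizer $z$ now lies in the unit ball, and $H$ is unchanged.

Let $\Theta$ be the set of pairs $\theta=(x,u)$ with $\|x\|\le1$ and $u\in\mathrm{conv}(e_1,\dots,e_m)$. It is a convex body of dimension $2m-1$. On the line $x+tu$, the quadratic approximation of $f$ at $z$ is minimized at

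$$t=\mu(\theta)=\frac{\langle u,H(z-x)\rangle}{\langle u,Hu\rangle}.$$

The numerator has absolute value at most $2\kappa$, and the denominator lies in $[1/d,\kappa]$.

**Step 1: a short list on each line.** Fix $\zeta\le1/4$, to be chosen below, and set $\xi'=\zeta/(50\kappa^2d^3)$. To *scan* $\theta=(x,u)$, use the tests $(x+tu,\zeta u)$ for $t\in\zeta\mathbb Z\cap[-3\kappa d,3\kappa d]$.

Let $L(\theta)$ contain the $t$ with estimated score at least $4\gamma$. Let $L^+(\theta)$ contain those with true score at least $3\gamma$. Then $L(\theta)\subseteq L^+(\theta)$, and Lem. 1 gives $|L^+(\theta)|\le1/\gamma$. The sets $L^+$ are determined by the batch and do not depend on the estimates.

If $g$ is $\eta$-close to $f$ and $|t|\le3\kappa d$, Taylor's theorem gives

$$\Big|\frac{d}{dt}g(x+tu)-\langle u,Hu\rangle\,(t-\mu(\theta))\Big|\le\frac{MR}{2}(5\kappa d)^2+\frac\eta R<\frac\zeta d.$$

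So $g$ strictly decreases before $\mu(\theta)-\zeta$ and strictly increases after $\mu(\theta)+\zeta$. Its bracket therefore equals $1$ at one of the at most five grid points within $2\zeta$ of $\mu(\theta)$. In a good batch one of these points has score at least $5\gamma$. Hence

$$L(\theta)\text{ contains a number within }2\zeta\text{ of }\mu(\theta).\tag{2}$$

**Step 2: matching the lists.** We want $\mu$ at the at most $4d^2$ pairs $(x,u)$ with

$$x\in\{0,e_1,\dots,e_m\},\qquad u\in\{e_1,\dots,e_m,\bar u\},\qquad\bar u=\tfrac1m\textstyle\sum_ie_i.$$

Draw one point $\theta_0$ uniformly from $\Theta$ and scan it. For each wanted pair $\theta$, extend the ray from $\theta$ through $\theta_0$ to its exit point $\theta'$ from $\Theta$. Put $\theta(s)=\theta+s(\theta'-\theta)$, and scan the five points $\theta(j/4)$, $0\le j\le4$.

Write $\theta_0=\theta(s_0)$. Polar coordinates about $\theta$ show that $s_0$ is independent of $\theta'$ and has density $(2m-1)s^{2m-2}\le2d$ on $[0,1]$.

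Let $\mathcal R$ be the class of ratios $a/b$ of polynomials of degree at most two with $|a|\le2\kappa$ and $1/d\le b\le\kappa$ on $[0,1]$. It contains $\phi^*(s)=\mu(\theta(s))$.

For each $t_0\in L(\theta_0)$, keeping at most $1/\gamma$ of them, the procedure does the following. For every wanted $\theta$, it finds some $\phi\in\mathcal R$ such that

- $\phi(j/4)$ is within $2\zeta$ of $L(\theta(j/4))$ for each $j$, and
- $|\phi(s_0)-t_0|\le2\zeta$.

It uses $\phi(0)$ as the estimate of $\mu(\theta)$. If no such $\phi$ exists, it discards $t_0$. By (2), some $t_0$ is within $2\zeta$ of $\mu(\theta_0)$, and for this $t_0$ the choice $\phi^*$ is always feasible. We show that every feasible choice is then accurate.

The difference of two members of $\mathcal R$ has a numerator of degree at most four and a denominator in $[d^{-2},\kappa^2]$. Interpolation at five equally spaced points has Lebesgue constant below $3$. So two members that differ by at most $4\zeta$ at these points differ by at most $12\kappa^2d^2\zeta$ on $[0,1]$.

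Condition on $\theta'$. For each of the at most $\gamma^{-5}$ tuples in $\prod_jL^+(\theta(j/4))$, fix a representative $\psi\in\mathcal R$ that matches the tuple within $2\zeta$, if one exists. These representatives are independent of $s_0$. Let $\pi_\psi$ be the numerator of $\psi-\phi^*$.

We use the Remez inequality (see Borwein and Erdélyi, 1995) in the following form. For a nonzero polynomial $\pi$ of degree at most four, the set of $s\in[0,1]$ with $|\pi(s)|\le\chi\max_{[0,1]}|\pi|$ has measure at most $4\chi^{1/4}$.

Take $\chi=(\gamma^5/(64d^3))^4$. With probability at least $1-4d^2\cdot\gamma^{-5}\cdot2d\cdot4\chi^{1/4}=1/2$, every wanted pair and every representative satisfy

$$|\pi_\psi(s_0)|\ge\chi\max_{[0,1]}|\pi_\psi|.\tag{3}$$

Any feasible $\phi$ is uniformly within $12\kappa^2d^2\zeta$ of some representative $\psi$. Thus $|\psi(s_0)-\phi^*(s_0)|\le16\kappa^2d^2\zeta$. By (3), $\max|\psi-\phi^*|\le16\kappa^4d^4\zeta/\chi$, and so

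$$|\phi(0)-\mu(\theta)|\le28\kappa^4d^4\zeta/\chi.\tag{4}$$

**Step 3: recovering the model.** Let $D$ be the diagonal part of $H$. Put $G=D^{-1}H$ and $v=H\bar u/\langle\bar u,H\bar u\rangle$. Then

$$(Gz)_i=\mu(0,e_i),\qquad G_{ij}=\mu(0,e_i)-\mu(e_j,e_i),\qquad v_j=\mu(0,\bar u)-\mu(e_j,\bar u).$$

These values determine $z=G^{-1}(Gz)$ and

$$\mathrm{diag}(G^{-\top}v)\,G=H/\lambda,\qquad\lambda=m\langle\bar u,H\bar u\rangle\in[1,\kappa].$$

The procedure applies these formulas to its estimates, returns to the original coordinates, and discards any result that is not a candidate. Since $\|G\|,\|G^{-1}\|\le\kappa$ and $\|v\|\le\kappa\sqrt d$, the formulas amplify inverse-polynomially small errors by at most $\mathrm{poly}(d,\kappa)$. By (4), some $\zeta=1/\mathrm{poly}(d,\kappa,1/\gamma,1/\xi)$ makes the result $\xi$-accurate. It is not discarded, because $\xi\le1/(2\kappa)$ and $\|z(A)\|\le2\kappa$. ∎

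## 5. Conditioned Case: Analysis of Decoding with Verification

**Algorithmic ideas.** Repeated decoding would multiply the list size at every step. To prevent this, we follow the target's minimizers along a chain of affine subspaces. A strongly convex function has one minimizer on each subspace, so only a few locations can be supported by many rounds. We test for this support and discard the other candidates.

### 5.1. Verifying a candidate

A *verifier* at $(A,r)$ assigns a test to each candidate. It has *accuracy* $\xi$ and *capacity* $N$ if the following hold.

**(V1)** If $Mr\le\xi$ and $\eta\le\xi r$, every $g$ that is $\eta$-close to $f$ passes the test of every $\xi$-accurate candidate with probability at least $3/4$.

**(V2)** In any family of candidates with $r/2$-separated centres, each function allowed in the sequence passes at most $N$ of the tests with probability greater than $\gamma$.

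By (V2), any $k$ such candidates satisfy, in every batch,

$$\text{sum of their scores}\le N+\gamma k.\tag{5}$$

**Lemma 4.** For $\kappa$-conditioned functions there is a verifier of capacity $1$ and accuracy $\xi=\gamma/(20\kappa^2\sqrt d)$. The passing probability in (V1) is $1$.

*Proof.* Let $\rho=\gamma r/(4\kappa\sqrt d)$. The test is $(\hat x,\rho u)$, with $u$ a uniform unit direction in $A$.

Under the hypotheses of (V1), $|\langle\nabla f(\hat x),u\rangle|\le\kappa\xi r$. Hence

$$g(\hat x\pm\rho u)-g(\hat x)\ge\rho^2/2-\rho(\kappa\xi r+\eta)>0,$$

and the bracket equals $1$.

For (V2), let $g$ be $a$-strongly convex and $\kappa a$-smooth. All centres but at most one are at distance at least $r/4$ from its minimizer on $A$. At such a centre the gradient of $g|_A$ has norm at least $ar/4$. By Lem. 1, passing requires $|\langle\nabla g(\hat x),u\rangle|\le\kappa a\rho$. By (1), this has probability at most $4\kappa\rho\sqrt d/r=\gamma$. ∎

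### 5.2. The algorithm

Fix a verifier whose accuracy $\xi\le1/(2\kappa)$ does not depend on $(A,r)$. Take $\xi'$ from Lem. 3, and set

$$\xi_0=\min(\xi,\xi'),\qquad r_0=\xi_0/M,\qquad\mathcal G=(r_0/\kappa)\mathbb Z\cap[-2\kappa,2\kappa].$$

Let $E_i=\mathrm{span}(e_1,\dots,e_i)$, and let $J\ge0$ be the least integer with $2^{-J}r_0\le\epsilon$. The *nodes* are

$$(E_i+se_{i+1},\,r_0)\quad(1\le i<d,\ s\in\mathcal G),\qquad\quad(\mathbb R^d,\,2^{-j}r_0)\quad(0\le j\le J).$$

The node $(\mathbb R^d,2^{-J}r_0)$ is *final*. Let $S=O(d\kappa^2/r_0+\log(1/\epsilon))$ be the number of nodes. Put $\eta=\xi_02^{-J}r_0$, which is at least $\xi_0r_0\epsilon/2$.

---

**Algorithm 1** Decode-and-Verify

1. Form $B=\lceil16S/w\rceil$ batches of length $n=\lfloor T/B\rfloor$, ignoring leftover rounds.
2. Initialize the set of *anchors* to $\{se_1:s\in\mathcal G\}$. No candidates are stored yet.
3. In each batch:
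   - For every node $(A,r)$ and anchor $y$, start $\lceil\log_2(2S/\delta)\rceil$ independent copies of $\mathrm{Decode}(A,r,\mathrm{proj}_Ay)$.
   - By Lem. 2, estimate the scores of their tests and of the verification tests of all stored candidates.
   - At each node, take a maximal $r/2$-separated family among the stored candidates with estimated score at least $4\gamma$. Add their centres to the anchors.
   - Store the outputs of Decode at their nodes.
4. At the final node, keep the candidates whose estimated scores, summed over the batches in which they were tested, reach $49\gamma B$. Return the centres of a maximal $r/2$-separated family of them.

---

Anchors and candidates are never deleted, so progress survives batches from which the target is absent. The algorithm returns the empty list if it would exceed the test budget $Q$ fixed below or the stated list size.

**Theorem 5 (Conditioned sequences).** There is an absolute constant $C$ such that the following holds with $\Phi=(2d\kappa M/w)^C$. Let

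$$T\ge\Phi\,\nu^{-2}\log_2^C\frac{2}{\epsilon\delta},$$

and let $f_1,\dots,f_T$ be any fixed sequence of $\kappa$-conditioned functions. Suppose at least $wT$ of them are $(\epsilon/\Phi)$-close to a regular $f$. Then Alg. 1, with the verifier of Lem. 4, returns at most $3/w$ points. With probability at least $1-\delta$, one of them is within $\epsilon$ of the minimizer of $f$.

*Proof.* Steps 1–3 use only (V1) and (V2), with a capacity $N$ valid at every node.

**Step 1: the number of tests.** Suppose all estimates so far are within $\gamma$. A candidate that becomes an anchor then has score at least $3\gamma$ in that batch. By (5), each node adds at most $N/(2\gamma)$ anchors per batch. So there are never more than $|\mathcal G|+BSN/\gamma$ anchors.

This bounds the number of calls to Decode, and hence the number of stored candidates. Every batch therefore needs at most

$$Q=\mathrm{poly}\big(d,\kappa,M,1/w,1/\xi,S,N,\log(2/\delta)\big)$$

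tests. Take $T$ large enough that $n\ge B$ and Lem. 2 applies with $\delta'=\delta/(2B)$. By induction over the batches, with probability at least $1-\delta/2$ all estimates are within $\gamma$ and the budget is respected. For the verifier of Lem. 4, the stated $T$ suffices and $\eta\ge\epsilon/\Phi$.

**Step 2: a chain of nearby minimizers.** Let $p=z(E_i+se_{i+1})$ and $p'=z(E_i+s'e_{i+1})$. Both gradients are orthogonal to $E_i$, so

$$\|p-p'\|^2\le\langle\nabla f(p)-\nabla f(p'),p-p'\rangle\le\kappa\|p-p'\|\,|s-s'|.$$

Thus adjacent values of $s$ in $\mathcal G$ give minimizers at distance at most $r_0$.

Let $s^*$ be coordinate $i+1$ of $z(E_{i+1})$, so that $z(E_i+s^*e_{i+1})=z(E_{i+1})$. For $s$ between $0$ and $s^*$, convexity gives $f(z(E_i+se_{i+1}))\le f(0)\le f(x^*)+\kappa/2$. Every point with value at most $f(0)$ has norm at most $1+\sqrt\kappa\le2\kappa$. In particular $|s^*|\le2\kappa$.

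Start at $E_1$. For each $i<d$, move $s$ through $\mathcal G$ from $0$ toward $s^*$ without passing it, and then move to $E_{i+1}$. On reaching $\mathbb R^d$, halve the radius $J$ times. This gives a chain of at most $S$ nodes $(A_l,r_l)$, $l\ge1$, ending at the final node. Every $\|z(A_l)\|$ is at most $2\kappa$, and consecutive nodes satisfy

$$\|z(A_l)-z(A_{l-1})\|\le r_l,\qquad r_{l-1}\le2r_l.$$

An initial anchor lies within $r_0$ of $z(E_1)$.

**Step 3: two good batches advance one node.** Suppose some anchor is within $3r_l$ of $z(A_l)$. Its projection onto $A_l$ is at least as close. In the next good batch, Lem. 3 stores a $\xi$-accurate candidate at $(A_l,r_l)$, except with probability $\delta/(2S)$. Here we use that the batch's functions do not depend on the random choices of Decode.

In the following good batch this candidate has estimated score at least $\frac34\cdot25\gamma-\gamma\ge4\gamma$. By maximality, some new anchor is within $r_l/2+\xi r_l\le r_l$ of $z(A_l)$. If the chain continues, that anchor is within $3r_{l+1}$ of $z(A_{l+1})$.

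Let $w_b$ be the fraction of batch $b$ that is $\eta$-close to $f$. Fewer than $n$ rounds are ignored, so $\sum_bw_b\ge wB-1$. Batches that are not good contribute at most $wB/4$. There are therefore at least $3wB/4-1\ge2S$ good batches.

With probability at least $1-\delta$ overall, by the end of the $2S$-th good batch the final node holds a $\xi$-accurate candidate, and some anchor is within $\epsilon$ of $x^*$.

**Step 4: the output.** The later batches have total weight at least

$$wB-1-2S-wB/4\ge wB/2=50\gamma B.$$

In Lem. 4, every close function passes the accurate candidate's test with probability $1$. Its estimated total is therefore at least $49\gamma B$. By maximality, an output point lies within $\epsilon$ of $x^*$.

Suppose $k$ points are selected in the last line of Alg. 1. Each has true total score at least $48\gamma B$. Summing (5) over the batches with $N=1$ gives $48\gamma k\le1+\gamma k$. Hence $k\le100/(47w)<3/w$. ∎

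**Corollary 6 (Mixtures).** Let the $f_t$ be drawn independently from a finite set of regular functions, each having probability at least $2w$. With $T$ as in Thm. 5, for a larger absolute $C$, one can output at most $3/w$ points such that, with probability at least $1-\delta$, every function's minimizer is within $\epsilon$ of one of them.

*Proof.* There are at most $1/(2w)$ functions. By the Chernoff bound, each occurs at least $wT$ times, except with probability $e^{-wT/4}$. Condition on the sequence, apply Thm. 5 with confidence parameter $w\delta$, and take a union bound. ∎

**Remark 2.** The minimizer of the mixture's average remains unidentifiable in general, as Saha et al. (2021) show. The minimizers of its components are nevertheless recovered with polynomially many duels.

## 6. General Case: Arbitrary Convex Functions

The test in Lem. 4 fails without a bound on conditioning. A function with a sharp valley passes it, for most directions, at every point of the valley floor.

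We use the estimated Hessian to build a stronger test. At a random point near the centre, the candidate predicts a gradient direction. We check that this point minimizes the function along a random perpendicular line.

**Lemma 7.** For arbitrary convex functions there is a verifier of accuracy $1/\mathrm{poly}(d,\kappa,1/\gamma)$ and capacity $O(d\kappa^2/(\gamma^6r^2))$.

The idea is that a convex level set is nearly flat at most points. A function that often passes must therefore have normals close to the predicted ones. Each passing centre is then extreme, in many directions, among the passing centres at lower levels. A bounded set has room for only polynomially many such separated centres. Appendix A gives the full proof.

**Theorem 8 (Convex sequences).** There is an absolute constant $C$ such that the following holds with $\Psi=(2d\kappa M/(w\epsilon))^C$. Let $T\ge\Psi\nu^{-2}\log_2^C(2/\delta)$, and let $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ be any fixed sequence of convex functions. Suppose at least $wT$ of them are $(1/\Psi)$-close to a regular $f$. Then one can output at most $\Psi$ points such that, with probability at least $1-\delta$, one is within $\epsilon$ of the minimizer of $f$.

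*Proof.* Run Alg. 1 with the verifier of Lem. 7 and return all anchors. Every node has radius at least $r_0\epsilon/2$. So $S$, $N$, $1/\xi$ and $1/\eta$ are all at most $\mathrm{poly}(d,\kappa,M,1/w,1/\epsilon)$. Steps 1–3 in the proof of Thm. 5 bound the numbers of rounds and anchors, and show that an anchor lies within $\epsilon$ of $x^*$. ∎

## 7. Conclusion and Perspective

A minority that shares a regular objective can have its optimum located from anonymous noisy duels, as long as the remaining functions are convex and fixed in advance. Convexity keeps the minority's signal visible on each line, and it limits how many false optima the others can support.

Several questions remain. The Lipschitz Hessian is an assumption beyond those of Saha et al. (2021), and we do not know whether it is necessary. Our decoder relies on hidden randomness, so the proof does not cover an adversary who reacts to past queries. We also do not know the best list size in Thm. 8, or the best exponents in either theorem.

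## A. Appendix for Sec. 6: Proof of Lem. 7

If $m=\dim A=1$, use the test of Lem. 4. Its proof of (V1) still applies, and at most $12\kappa/r+1$ centres can be $r/2$-separated. So assume $m\ge2$, and restrict all functions to $A$.

Set $K=2^{21}\sqrt d/\gamma^3$ and $Y=\sqrt{8d/\gamma}$. Choose $\sigma/r$ and $\tau$ of the form $1/\mathrm{poly}(d,\kappa,1/\gamma)$ so that $\sigma\le r/(8\kappa\sqrt d)$, $\tau\le1$, and

$$Y\big(4\kappa\sigma Y+8K\ell\tau\sqrt d/\gamma\big)\le2^{-19}\gamma^3\ell\qquad\text{for all }\ell\ge r/2.\tag{6}$$

Put $\rho_1=\gamma\sigma\tau/(160\kappa)$ and $\rho=\tau\rho_1/(20\sqrt d)$.

For a candidate $(\hat x,\hat H)$, draw $Z\sim\mathcal N(0,I_m)$ and a uniform unit vector $u\perp Z$. The test is

$$(p,\rho u),\qquad p=\hat x+\sigma\hat H^{-1}Z.$$

### A.1. Property (V1)

Take $\xi=\rho/(10\kappa r)$. With probability at least $3/4$ we have $\|Z\|\le2\sqrt d$, and then $\|p-z(A)\|\le r$ for a $\xi$-accurate candidate. Also

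$$H(p-z(A))=\lambda\sigma Z+\sigma(H-\lambda\hat H)\hat H^{-1}Z+H(\hat x-z(A)).$$

The first term is orthogonal to $u$, and the other two have total norm at most $2\kappa\xi r$. By Taylor's theorem, $|\langle\nabla f(p),u\rangle|\le2\kappa\xi r+Mr^2$. Therefore

$$g(p\pm\rho u)-g(p)\ge\rho^2/2-\rho\,(2\kappa\xi r+Mr^2+\eta)>0,$$

and the bracket equals $1$.

### A.2. Level sets are usually flat

Fix any convex $g$. Call a point $p$ *flat* if $\Pr_v(b_g(p,\rho_1v)=1)\le\tau/20$ for a uniform unit vector $v$.

Fix $v$. By Lem. 1, on any line parallel to $v$ the points with $b_g(p,\rho_1v)=1$ form a set of length at most $\rho_1$. Conditioned on lying on such a line, the test point is Gaussian with standard deviation $\sigma/\|\hat Hv\|\ge\sigma/(2\kappa)$. Its density is thus at most $\kappa/\sigma$. Averaging over $v$ and applying Markov's inequality gives

$$\Pr(p\text{ is not flat})\le\frac{20\kappa\rho_1}{\sigma\tau}=\frac\gamma8.\tag{7}$$

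**Claim.** Suppose $p$ is flat and $b_g(p,\rho u)=1$ for a unit vector $u$. Then $p$ does not minimize $g$, and every normalized subgradient $\mathbf n$ at $p$ satisfies $|\langle\mathbf n,u\rangle|<\tau$.

*Proof.* Let $U=\{y:g(y)\le g(p)\}$.

Suppose first that $p$ minimizes $g$. Then $b_g(p,v)=\mathbf 1(p+v\notin U)$. Separating $p+\rho u$ from $U$ gives a unit vector $a$ with $\langle a,y-p\rangle\le\rho$ on $U$. Every unit $v$ with $\langle a,v\rangle>\rho/\rho_1$ has $b_g(p,\rho_1v)=1$. By (1), these directions have measure at least $1/2-\tau/20$, contradicting flatness.

So $p$ is not a minimizer, and $U$ is the closure of the open convex set $U^\circ=\{y:g(y)<g(p)\}$. Suppose $|\langle\mathbf n,u\rangle|\ge\tau$, and choose $u'=\pm u$ with $\langle\mathbf n,u'\rangle\le-\tau$. Since the bracket is $1$, we have $p+\rho u'\notin U^\circ$. Hence some unit vector $a$ satisfies

$$\langle a,y-p\rangle\le\rho\langle a,u'\rangle\qquad\text{for all }y\in U.$$

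Taking $y=p$ gives $\langle a,u'\rangle\ge0$, so the angle between $a$ and $\mathbf n$ is at least $\tau$. By (1), the unit vectors $v$ with $\langle\mathbf n,v\rangle<0$ and $\langle a,v\rangle>\rho/\rho_1$ have measure at least $\tau/(2\pi)-\tau/20>\tau/20$.

For each such $v$, the subgradient inequality gives $g(p-\rho_1v)>g(p)$, and the separation gives $g(p+\rho_1v)>g(p)$. So $b_g(p,\rho_1v)=1$, again contradicting flatness. ∎

Call a candidate *supported* if $g$ passes its test with probability greater than $\gamma$. For such a candidate, the passing probability conditioned on $Z$ is at least $\gamma/2$ on a set of $Z$ of probability at least $\gamma/2$. Remove those $Z$ for which $p$ is not flat or $\|Z\|>Y$. By (7) and Markov's inequality, the remaining set has probability at least $\gamma/4$. Call its elements *useful*.

For useful $Z$, apply the Claim and then (1) inside $Z^\perp$. The component of $\mathbf n$ orthogonal to $Z$ has norm at most $2\tau\sqrt d/\gamma$. Consequently

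$$\|p-\hat x\|\le2\kappa\sigma Y,\qquad\min_\pm\big\|\mathbf n\pm Z/\|Z\|\big\|\le4\tau\sqrt d/\gamma.\tag{8}$$

### A.3. Counting at one scale

Let $\ell\ge r/2$. We show that a ball of radius $K\ell$ contains at most $K^2$ supported centres that are $\ell$-separated.

Let $x_1,\dots,x_k$ be such centres, with test points $p_i(Z)$. Let $\beta_i$ be a median of $g(p_i(Z))$ conditioned on $Z$ being useful for candidate $i$. Order the candidates so that $\beta_1\le\dots\le\beta_k$. By (8), for each $j$ there is a point $q_j$ within $2\kappa\sigma Y$ of $x_j$ with $g(q_j)\le\beta_j$.

With probability at least $\gamma/8$, the vector $Z$ is useful for $i$ and $g(p_i(Z))\ge\beta_i$. A normalized subgradient $\mathbf n$ at $p_i(Z)$ then satisfies $\langle\mathbf n,q_j-p_i(Z)\rangle\le0$ for all $j<i$. Put $\Delta=2^{-19}\gamma^3\ell$. By (6) and (8), one of $Z$ and $-Z$ belongs to

$$\mathcal E_i=\{Z:\ \langle Z,x_i-x_j\rangle\ge-\Delta\ \text{ for all }j<i\}.$$

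By symmetry, $\Pr(\mathcal E_i)\ge\gamma/16$.

Draw one Gaussian $Z$ and list, in increasing order, the indices $i$ with $Z\in\mathcal E_i$. For consecutive listed indices $j<i$, call $\langle Z,x_i-x_j\rangle$ an *increment*. The expected number of increments is at least $\gamma k/16-1$, and each is at least $-\Delta$. Put $h=2^{-13}\gamma^2\ell$, so that $\Delta=\gamma h/64$. Two kinds of increments are rare.

- At most $\gamma k/64$ increments have $i-j>\lceil64/\gamma\rceil$, since the index gaps sum to at most $k$.
- There are at most $128k/\gamma$ pairs with $0<i-j\le\lceil64/\gamma\rceil$. Each has $|\langle Z,x_i-x_j\rangle|\le h$ with probability at most $h/\ell$. The expected number of such pairs is thus at most $\gamma k/64$.

Every other increment exceeds $h$. The increments telescope to at most $2K\ell\|Z\|$. Taking expectations,

$$2K\ell\sqrt d\ \ge\ h\Big(\frac{\gamma k}{32}-1\Big)-\Delta k\ =\ h\Big(\frac{\gamma k}{64}-1\Big).$$

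Hence $k\le2^{21}K\sqrt d/\gamma^3=K^2$.

### A.4. Property (V2)

Consider a family of supported candidates with $r/2$-separated centres, and put $\ell_j=K^jr/2$. In any ball of radius $\ell_{j+1}$, take a maximal $\ell_j$-separated subfamily. By A.3, the centres in that ball are covered by at most $K^2$ open balls of radius $\ell_j$ around members of the family. For $j=0$, each such ball contains only one centre.

All centres lie in a ball of radius $3\kappa$. Their number is therefore at most

$$K^{2\lceil\log_K(6\kappa/r)\rceil}\le(6K\kappa/r)^2=O\!\left(\frac{d\kappa^2}{\gamma^6r^2}\right).$$

This proves (V2), and with it Lem. 7. ∎
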